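# On the equivalence of Henig and Geoffrion proper minimality for set optimization in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**
Huerga, Miglierina, Molho and Novo proved that Henig and Geoffrion proper minimality agree in set optimization when the space is finite dimensional and the ordering cone is polyhedral. We determine the exact range of this theorem in Banach spaces of dimension at least two, ordered by a nontrivial pointed cone described by an arbitrary family of continuous linear criteria. The two notions agree on every collection of sets if and only if the family is bounded and every bounded sequence whose largest violation of the criteria tends to zero has a convergent subsequence. We then let the trade-off bound depend on the criterion, which changes nothing for finitely many criteria. For bounded families, we characterize the resulting equivalence in separable Banach spaces and in all Banach lattices. It holds, with suitable criteria, for the positive cones of $c_0$ and $\ell^r$, $1\le r\le\infty$, and it fails for those of $L^r[0,1]$ and $C[0,1]$. Under the conditions for equivalence, we also derive a nonlinear scalarization that needs no convexity.

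**Keywords** Set optimization · Henig proper minimality · Geoffrion proper minimality · Infinitely many criteria · Banach lattice · Nonlinear scalarization

## 1 Introduction

A minimal solution of a vector optimization problem may be of little use if one criterion can be improved at a comparatively negligible cost in the others. Geoffrion [6] excluded such solutions by bounding the trade-off ratios. Henig [10] required instead that minimality survive an enlargement of the ordering cone. For finitely many criteria and the Pareto order, both requirements select the same points.

Trade-offs have also been studied for other orders. Hartley [9] measured them with the normalized functionals of the polar cone, and the relations among the resulting notion, Henig's notion and super efficiency are classical when the cone has a bounded or compact base (see [2, 8]). Ginchev, Guerraggio and Rocca [7] gave trade-off characterizations of proper points defined through the oriented distance, and Winkler [19] studied Geoffrion's notion in an infinite dimensional space. Engau [3, 4] showed that the usual scalarization results fail for infinitely many criteria, and recovered them by letting the bound depend on the criterion that is improved. Recent scalarizations of proper points in normed spaces can be found in [5].

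In set optimization, where sets are compared by the relations of Kuroiwa [15], Henig-type notions were introduced by Huerga, Jiménez and Novo [11]. Huerga, Miglierina, Molho and Novo [12] defined two Geoffrion-type notions and proved that each is equivalent to a Henig-type one [12, Theorems 3 and 6]. Their theorem, which concerns polyhedral cones in finite dimensional spaces, is the closest predecessor of this work.

We replace both of these hypotheses by a necessary and sufficient condition. The space is any Banach space of dimension at least two, and the cone, nontrivial and pointed, is described by any family of continuous linear criteria. The equivalence holds for all collections of sets exactly when the family is bounded and satisfies a compactness condition. In finite dimensions only boundedness is needed, so every nontrivial closed convex pointed cone is covered. Sufficiency adapts the classical compactness argument of vector optimization. The main work lies in the converse, where no base, normality or boundedness is assumed.

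The compactness condition excludes the positive cones of the usual sequence spaces. To reach them, we carry Engau's bounds over to set optimization. For bounded families, we obtain a necessary and sufficient condition for this second equivalence under a countability hypothesis that holds in every separable space. In Banach lattices we remove that hypothesis and give an explicit answer in terms of atoms. As far as we know, these characterizations are new in vector optimization as well.

Section 2 fixes the setting and contains two auxiliary results. In Sect. 3 we define the notions of proper minimality and reduce their comparison to inclusions between cones. Sections 4 and 5 deal with a common bound and with criterion-dependent bounds, respectively. Section 6 is devoted to scalarization, and Sect. 7 contains the conclusions.

## 2 Preliminaries

Throughout, $Y$ is a real Banach space with $\dim Y\ge2$, dual $Y^*$ and closed unit ball $B_Y$. We fix a family $P\subseteq Y^*$ of *criteria* that separates the points of $Y$, and we order $Y$ by the closed convex pointed cone

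$$K=\{y\in Y: p(y)\ge0\ \text{ for all } p\in P\}. \tag{1}$$

We always assume that $K\ne\{0\}$. The setting of [12] is the one where $P$ is finite.

We write $K^*$ for the set of functionals in $Y^*$ that are nonnegative on $K$, and $K^{*s}$ for the set of those that are positive on $K\setminus\{0\}$. A *base* of $K$ is a set $\{k\in K:f(k)=1\}$ with $f\in K^{*s}$. The distance $d_K$ to $K$ is a continuous sublinear function, and

$$d_K(y)=\max\{-f(y): f\in K^*\cap B_{Y^*}\}. \tag{2}$$

In particular, every closed convex pointed cone has the form (1), with $P=K^*\cap B_{Y^*}$.

The *gain* and the *loss* of $y\in Y$ are

$$G(y)=\sup_{p\in P}\max\{p(y),0\},\qquad L(y)=G(-y).$$

For $y=a-b$, they measure the largest improvement and the largest deterioration of a criterion when $a$ is replaced by $b$. Both functions are sublinear with values in $[0,+\infty]$, and $K=\{y:L(y)=0\}$. If $P$ is bounded, they are finite and continuous, and $\|y\|_P=\sup_{p\in P}|p(y)|$ is a continuous norm on $Y$.

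A *dilating cone* is a pointed convex cone $C$ with $K\setminus\{0\}\subseteq\operatorname{int}C$. The next facts are standard.

**Proposition 1**

(i) If $\psi:Y\to\mathbb R$ is continuous, sublinear and negative on $K\setminus\{0\}$, then $\{y:\psi(y)<0\}\cup\{0\}$ is a dilating cone. In particular, for $f\in K^{*s}$, so is
$$C_f=\{y:d_K(y)<f(y)\}\cup\{0\}.$$

(ii) For every dilating cone $C$ there is a nonempty weak\* compact set $Q\subseteq K^{*s}$ such that $y\in C$ whenever $f(y)>0$ for all $f\in Q$.

*Proof* (i) The set $\{\psi<0\}$ is open and is stable under sums and positive multiples. Pointedness follows from $\psi(y)+\psi(-y)\ge0$.

(ii) Fix $e\in K\setminus\{0\}$ and let $Q=\{f\in Y^*:f\ge0\text{ on }C,\ f(e)=1\}$. This set is weak\* closed, and it is bounded because $e\in\operatorname{int}C$. Its elements are positive on $\operatorname{int}C$, so they belong to $K^{*s}$. If $y\notin C$, separating $y$ from $\operatorname{int}C$ gives $f\in Q$ with $f(y)\le0$. The choice $y=-e$ shows that $Q\neq\emptyset$. □

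We also need a compactness criterion. It rests on James' theorem [13]: a bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it. We also use the Eberlein–Šmulian theorem and the theorems of Schauder and Gantmacher, by which an operator is compact, respectively weakly compact, exactly when its adjoint is (see [17]). The last step of the proof is the familiar construction of an operator into $c_0$ that does not attain its norm.

**Proposition 2** Let $Z$ be a nonempty bounded convex subset of a normed space $X$. If every continuous sublinear function on $X$ attains its supremum on $Z$, then $Z$ is totally bounded.

*Proof* Passing to the completion, we may assume that $X$ is a Banach space. By James' theorem, the closure $\overline Z$ is weakly compact. The operator $\Lambda:\ell^1(Z)\to X$, $\Lambda\mu=\sum_{z\in Z}\mu_z z$, maps the unit ball into the weakly compact set $\operatorname{conv}(\overline Z\cup-\overline Z)$, so it is weakly compact.

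Suppose that $Z$ is not totally bounded. Then $\Lambda$ is not compact. Hence its adjoint, the restriction map $X^*\to\ell^\infty(Z)$, is weakly compact but not compact. There are therefore $\delta>0$ and a bounded sequence $(h_n)$ in $X^*$ that converges pointwise on $Z$ and satisfies $\sup_Z|h_{n+1}-h_n|\ge\delta$ for all $n$.

Choose real numbers $c_n$ with $|c_n|\le1/\delta$ such that $g_n=c_n(h_{n+1}-h_n)$ satisfies $\sup_Zg_n=n/(n+1)$. The function $\varphi=\sup_ng_n$ is continuous and sublinear, and $\sup_Z\varphi=1$. For each $z\in Z$, we have $g_n(z)<1$ for all $n$ and $g_n(z)\to0$. Thus $\varphi(z)<1$, a contradiction. □

From now on, $\mathcal A$ is a collection of nonempty subsets of $Y$. For a convex cone $C$, the lower set less relation $B\preceq^l_CA$ means that $A\subseteq B+C$. We write $A\sim^l_CB$ if both $A\preceq^l_CB$ and $B\preceq^l_CA$.

**Definition 1** A set $\hat A\in\mathcal A$ is *minimal* if $B\in\mathcal A$ and $B\preceq^l_K\hat A$ imply $B\sim^l_K\hat A$. It is *strictly minimal* if they imply $B=\hat A$.

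## 3 Henig and Geoffrion proper minimality notions in Banach spaces

We begin with the two Henig-type notions that enter the equivalences of [12].

**Definition 2** ([12, Definition 2]) Let $\hat A\in\mathcal A$.

(i) $\hat A$ is *H2-P minimal* if there is a dilating cone $C$ such that $B\in\mathcal A$ and $B\preceq^l_C\hat A$ imply $B\sim^l_K\hat A$.

(ii) $\hat A$ is *H-PS minimal* if there is a dilating cone $C$ such that $B\in\mathcal A$ and $B\preceq^l_C\hat A$ imply $B=\hat A$.

Given $M:P\to(0,\infty)$, we say that $y\in Y$ has *trade-offs bounded by $M$* if, for every $p\in P$ with $p(y)>0$, there is $q\in P$ with

$$q(y)<0\quad\text{and}\quad\frac{p(y)}{-q(y)}\le M(p).$$

**Definition 3** Let $\hat A\in\mathcal A$, and consider the following condition on $M$: for every $B\in\mathcal A$ with $\hat A\nsubseteq B+K$, there is $a\in\hat A\setminus(B+K)$ such that $a-b$ has trade-offs bounded by $M$ for all $b\in B$.

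(i) $\hat A$ is *G-P minimal* (respectively, *G-PS minimal*) if it is minimal (respectively, strictly minimal) and the condition holds for a constant $M$.

(ii) $\hat A$ is *E-P minimal* (respectively, *E-PS minimal*) if it is minimal (respectively, strictly minimal) and the condition holds for some function $M:P\to(0,\infty)$.

**Remark 1**

(a) For finite $P$, parts (i) and (ii) of Definition 3 coincide, and they are Definitions 3 and 4 of [12]. The idea of letting $M$ depend on $p$ is due to Engau [3].

(b) For collections of singletons, Definition 2 gives what is often called Henig *global* proper efficiency. In infinite dimensions it should be distinguished from the notion of [2], which uses only dilations of a given base.

Let $T_M$ consist of $0$ and all the vectors whose trade-offs are not bounded by $M$. It is a cone, in general nonconvex. For the Pareto order in finite dimensions, such cones were used by Weidner [18] to compare the two kinds of proper points. The definition gives

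$$p(y)>M(p)L(y)\ \text{ for some }p\in P\quad\Longrightarrow\quad y\in T_M, \tag{3}$$

$$y\in T_M\setminus\{0\}\quad\Longrightarrow\quad p(y)\ge M(p)L(y)\ \text{ for some }p\in P. \tag{4}$$

Since $P$ separates points, (3) shows that $K\subseteq T_M$.

**Proposition 3** The following statements are equivalent.

(i) H2-P and G-P minimality coincide in every collection.

(ii) H-PS and G-PS minimality coincide in every collection.

(iii) H-PS and G-PS minimality coincide in every collection of singletons.

(iv) With $M$ ranging over the positive constants, both of the following hold:

- (GH) every $T_M$ contains a dilating cone;
- (HG) every dilating cone contains some $T_M$.

The same is true for E-P and E-PS minimality, with $M$ ranging over all functions $P\to(0,\infty)$.

*Proof* For $K\subseteq D\subseteq Y$, call $\hat A$ *$D$-stable* if $B\in\mathcal A$ and $\hat A\subseteq B+D$ imply $\hat A\subseteq B+K$. Then $\hat A$ is H2-P (H-PS) minimal exactly when it is minimal (strictly minimal) and $C$-stable for some dilating cone $C$. Since $K\subseteq T_M$, the condition in Definition 3 says exactly that $\hat A$ is $T_M$-stable.

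Stability is preserved when $D$ decreases, so (iv) implies (i) and (ii). Each of (i) and (ii) implies (iii), because minimality and strict minimality agree for singletons.

Assume (iii). Given $D\supseteq K$, consider the collection formed by $\{0\}$ and the sets $\{-y\}$ with $y\notin D$. In it, $\{0\}$ is strictly minimal, and it is $D'$-stable if and only if $D'\subseteq D$. Taking $D=T_M$ gives (GH), and taking for $D$ a dilating cone gives (HG). The argument does not depend on the range of $M$. □

We say that $P$ has the *G-equivalence property* if these statements hold for constant bounds, and the *E-equivalence property* if they hold for criterion-dependent bounds. Either property implies $K^{*s}\ne\emptyset$, by (GH) and Proposition 1(ii).

We now derive two consequences of (HG). The first is the following domination condition.

**(D)** For every $p\in P$ and every nonempty weak\* compact set $Q\subseteq K^{*s}$, there is $\varepsilon>0$ such that $f-\varepsilon p\in K^*$ for all $f\in Q$.

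**Proposition 4** Let $P$ be bounded, and suppose that every dilating cone contains $T_M$ for some $M:P\to(0,\infty)$. Then:

(i) Condition (D) holds.

(ii) If $L(y_n)\to0$ and $\sup_nf(y_n)<\infty$ for some $f\in K^{*s}$, then $d_K(y_n)\to0$.

*Proof* Fix $e\in K$ with $\|e\|=1$.

(i) Let $p$ and $Q$ be as in (D). The set $Q$ is norm bounded, so Proposition 1(i) applies to $\psi(y)=-\min_{f\in Q}f(y)$. Hence there is $M$ such that all $f\in Q$ are nonnegative on $T_M$. Put $c=p(e)+M(p)G(e)+1$. If $k\in K$ and $p(k)=c$, then

$$p(k-e)>M(p)G(e)\ge M(p)L(k-e).$$

By (3), $k-e\in T_M$, so $f(k)\ge f(e)$ for all $f\in Q$. By homogeneity, (D) holds with $\varepsilon=c^{-1}\min_{f\in Q}f(e)$.

(ii) Otherwise, along a subsequence, $d_K(y_n)\ge2\delta>0$. The vectors $z_n=y_n+\delta e$ satisfy $d_K(z_n)\ge\delta$. After multiplying $f$ by a small positive number, we have $f(z_n)\le\delta$, and so $z_n\notin C_f$, for all $n$.

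Choose $M$ with $T_M\subseteq C_f$ and $p\in P$ with $p(e)>0$. Then $p(z_n)\ge\delta p(e)-L(y_n)$ and $L(z_n)\le L(y_n)\to0$. By (3), $z_n\in T_M$ for large $n$, a contradiction. □

## 4 Equivalence under a common trade-off bound

In this section we study the notions of [12] as they stand, with one bound for all criteria. The relevant condition is the following.

**(Cpt)** Every bounded sequence $(y_n)$ in $Y$ with $L(y_n)\to0$ has a convergent subsequence.

**Theorem 1** If $P$ is bounded and (Cpt) holds, then $P$ has the G-equivalence property.

*Proof* By (Cpt), the set of unit vectors of $K$ is compact. It is covered by the open sets $\{y:p(y)>0\}$, $p\in P$. Hence there are $p_1,\dots,p_m\in P$ whose sum belongs to $K^{*s}$. By Proposition 1(i), each

$$K_\rho=\Big\{y:L(y)<\rho\sum_{j=1}^mp_j(y)\Big\}\cup\{0\},\qquad\rho>0, \tag{5}$$

is a dilating cone. For finite $P$, these are essentially the cones of Kaliszewski [14]. If $\rho=1/(mM)$ and $y\in K_\rho\setminus\{0\}$, then $p_j(y)>ML(y)$ for some $j$. Thus $K_\rho\subseteq T_M$, and (GH) holds.

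If (HG) fails for a dilating cone $C$, there are unit vectors $y_n\in T_n\setminus C$. By (4), $L(y_n)\le n^{-1}\sup_{p\in P}\|p\|$. By (Cpt), a subsequence converges to a unit vector $k$, and $L(k)=0$. Then $k\in K\setminus\{0\}\subseteq\operatorname{int}C$, which contradicts $y_n\notin C$. □

**Theorem 2** If $P$ has the G-equivalence property, then $P$ is bounded, $\|\cdot\|_P$ is equivalent to the norm of $Y$, $K$ has a compact base, and (Cpt) holds.

*Proof* Fix $f\in K^{*s}$ and put $\mathcal B=\{k\in K:f(k)=1\}$.

*Step 1: $P$ is bounded.* By (GH), $T_1$ contains a dilating cone $C$. By (4), $L$ is finite on $C$. Suppose that $P$ is unbounded. By the uniform boundedness principle, $G(z)=+\infty$ for some $z\in Y$. If $y\in\operatorname{int}C$, then $ty-z\in C$ for large $t>0$, and

$$G(z)\le tG(y)+L(ty-z).$$

Hence $G(y)=+\infty$, whereas $L(y)<\infty$. By (3), $y\in T_M$ for every constant $M$. By (HG), $\operatorname{int}C$ is then contained in every dilating cone, and so

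$$\operatorname{int}C\subseteq\bigcap_{t>0}C_{tf}=K.$$

As $0\notin\operatorname{int}C$, we get $K\setminus\{0\}=\operatorname{int}C$. This set is nonempty, open and relatively closed in $Y\setminus\{0\}$, which is connected because $\dim Y\ge2$. Thus $K=Y$, contrary to pointedness.

*Step 2: $\mathcal B$ is totally bounded for $\|\cdot\|_P$.* Let $M$ be a positive constant. If $k\in K$ and $\|z\|_P<\|k\|_P/(M+1)$, then

$$G(k+z)\ge\|k\|_P-\|z\|_P>M\|z\|_P\ge ML(k+z).$$

Therefore

$$k+z\in T_M\quad\text{whenever }k\in K\text{ and }\|z\|_P<\frac{\|k\|_P}{M+1}. \tag{6}$$

By (HG), the dilating cone $\{f>0\}\cup\{0\}$ contains some $T_{M_0}$. It follows from (6) that $f$ is continuous for $\|\cdot\|_P$ and that, with $\gamma>0$ denoting its dual norm,

$$\frac{\gamma}{M_0+1}\|k\|_P\le f(k)\le\gamma\|k\|_P\qquad\text{for all }k\in K. \tag{7}$$

So $\mathcal B$ is bounded, and bounded away from zero, for $\|\cdot\|_P$.

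Let $\varphi$ be a $\|\cdot\|_P$-continuous sublinear function, and let $s=\sup_{\mathcal B}\varphi$. Suppose that $s$ is not attained. Then $\psi=\varphi-sf$ satisfies the hypotheses of Proposition 1(i). By (HG), $\psi\le0$ on some $T_M$. Fix $b_0\in\mathcal B$. By (6) and (7), there is $t>0$ such that $b-tb_0\in T_M$ for all $b\in\mathcal B$. Consequently,

$$\psi(b)\le\psi(b-tb_0)+t\psi(b_0)\le t\psi(b_0)<0\qquad\text{for all }b\in\mathcal B.$$

This contradicts $\sup_{\mathcal B}\psi=0$. Hence $s$ is attained, and Proposition 2, applied in $(Y,\|\cdot\|_P)$, proves the claim.

*Step 3: the norms are equivalent.* If $\|y_n\|_P\to0$, then $L(y_n)\to0$ and $f(y_n)\to0$, so $d_K(y_n)\to0$ by Proposition 4(ii). By homogeneity, there is $c>0$ such that $d_K<c$ on $U=\{y:\|y\|_P\le1\}$.

Each $y\in U$ can thus be written as $y=u+k$ with $\|u\|<c$ and $k\in K$. Here $f(k)\le r:=\gamma+c\|f\|$, so $k\in[0,r]\mathcal B$. By Step 2, finitely many translates of $\frac12U$ cover $[0,r]\mathcal B$. Hence, for some $c'>0$,

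$$U\subseteq c'B_Y+\tfrac12U.$$

We iterate this inclusion as in the proof of the open mapping theorem. For $y\in U$ we obtain $v_0,v_1,\ldots\in c'B_Y$ with

$$\Big\|y-\sum_{j<n}2^{-j}v_j\Big\|_P\le2^{-n}\qquad\text{for all }n.$$

The series converges in $Y$ to some $v$ with $\|v\|\le2c'$, and $\|y-v\|_P=0$. So $y=v$, and $U\subseteq2c'B_Y$. The two norms are therefore equivalent, and the closed set $\mathcal B$ is compact.

*Step 4: (Cpt) holds.* Let $(y_n)$ be bounded with $L(y_n)\to0$. By Proposition 4(ii), there are $k_n\in K$ with $\|y_n-k_n\|\to0$. The bounded sequence $(k_n)$ lies in a compact set $[0,r']\mathcal B$. Hence $(y_n)$ has a convergent subsequence. □

Combining Theorems 1 and 2 with Proposition 3, we obtain our first main result.

**Theorem 3** The following statements are equivalent.

(i) H2-P and G-P minimality coincide in every collection of nonempty subsets of $Y$.

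(ii) H-PS and G-PS minimality coincide in every collection of nonempty subsets of $Y$.

(iii) $P$ is bounded and (Cpt) holds.

**Corollary 1**

(i) If $Y$ is finite dimensional, then $P$ has the G-equivalence property if and only if it is bounded.

(ii) A closed convex pointed cone $K\ne\{0\}$ in $Y$ can be described by a family with the G-equivalence property if and only if it has a compact base.

*Proof* In finite dimensions (Cpt) is automatic, which gives (i). In (ii), necessity is part of Theorem 2. Conversely, take $P=K^*\cap B_{Y^*}$, so that $L=d_K$ by (2). If $K$ has a compact base, its bounded subsets are relatively compact, and (Cpt) follows. □

Theorems 3 and 6 of [12] correspond to finite $P$ in Corollary 1(i). The corollary also covers second-order cones and cones of positive semidefinite matrices, with any bounded description. In infinite dimensions, boundedness of $P$ and compactness of a base are not enough, as part (b) of the next example shows.

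**Example 1** Let $Y=c_0$, with unit vectors $e_n$ and coordinate functionals $e_n^*$.

(a) Let $P=\{n^{-1}e_1^*\pm e_n^*:n\ge2\}$. Then $|e_n^*(y)|\le n^{-1}\|y\|+L(y)$ for $n\ge2$. Hence (Cpt) holds, and $P$ has the G-equivalence property.

(b) Let $P=\{e_n^*:n\ge1\}\cup\{-n^{-1}e_n^*:n\ge2\}$. Then $\|\cdot\|_P$ is the norm of $c_0$, and $K$ is the ray through $e_1$. However, $L(e_n)=1/n$ for $n\ge2$. So (Cpt) fails, and with it the G-equivalence property.

## 5 Equivalence under criterion-dependent trade-off bounds

The positive cone of an infinite dimensional Banach lattice contains an infinite sequence of disjoint unit vectors, so it has no compact base. By Corollary 1(ii), no description of such a cone has the G-equivalence property. The next example suggests that criterion-dependent bounds are better suited to it.

**Example 2** Let $Y=\ell^\infty$ and $P=\{e_n^*:n\ge1\}$. Let $\mathcal A$ consist of $\{0\}$ and the sets $\{e_1-ne_n\}$, $n\ge2$. The functional $f=e_1^*+\sum_{n\ge2}2^{-n}e_n^*$ belongs to $K^{*s}$ and is positive at every $e_1-ne_n$, so $\{0\}$ is H-PS minimal. It is not G-PS minimal, but it is E-PS minimal, with $M(e_n^*)=n$.

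In this section $P$ is assumed to be bounded. Besides (D), we use a countability condition and a regularity condition.

**(S)** There is a sequence $(p_j)$ in $P$ such that every $k\in K\setminus\{0\}$ satisfies $p_j(k)>0$ for some $j$.

**(R)** If $L(y_n)\to0$ and $\sup_np(y_n)<\infty$ for each $p\in P$, then $d_K(y_n)\to0$.

Condition (S) holds if $P$ is countable. By the Lindelöf property, it also holds if $Y$ is separable. Condition (R) holds whenever $d_K\le cL$ for some constant $c$.

**Theorem 4** Let $P$ be bounded and satisfy (S). Then $P$ has the E-equivalence property if and only if (D) and (R) hold.

*Proof* For a summable sequence $\lambda=(\lambda_j)$ of positive numbers, put

$$f_\lambda=\sum_j\lambda_jp_j,\qquad K_\lambda=\{y:L(y)<f_\lambda(y)\}\cup\{0\}. \tag{8}$$

Then $f_\lambda\in K^{*s}$, and $K_\lambda$ is a dilating cone.

Suppose that $P$ has the E-equivalence property. Proposition 4(i) gives (D). If $(y_n)$ satisfies the hypotheses of (R), we can choose $\lambda$ so that $\sup_nf_\lambda(y_n)<\infty$. Proposition 4(ii) then gives $d_K(y_n)\to0$.

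Conversely, assume (D) and (R). Given $M:P\to(0,\infty)$, choose $\lambda$ with $\sum_j\lambda_jM(p_j)\le1$. If $y\notin T_M$, then $y\neq0$ and, by (3), $p_j(y)\le M(p_j)L(y)$ for all $j$. Hence $f_\lambda(y)\le L(y)$. This proves that $K_\lambda\subseteq T_M$, so (GH) holds.

To prove (HG), let $C$ be a dilating cone. Take $Q$ from Proposition 1(ii), and put $\beta=\sup_{f\in Q}\|f\|$. For $q\in P$, let $\varepsilon_q$ be given by (D). Since $f-\varepsilon_qq\in K^*$, (2) yields

$$f(y)\ge\varepsilon_qq(y)-(\beta+\varepsilon_q\|q\|)\,d_K(y)\qquad\text{for all }f\in Q,\ y\in Y.$$

If $y\notin C$, then $f(y)\le0$ for some $f\in Q$. With $c_q=\beta/\varepsilon_q+\|q\|$, we deduce that

$$q(y)\le c_q\,d_K(y)\qquad\text{for all }q\in P,\ y\notin C. \tag{9}$$

We claim that for each $p\in P$ there is $M(p)>0$ such that $p(y)\ge M(p)L(y)$ implies $y\in C$. Otherwise, there are $y_n\notin C$ with $p(y_n)\ge nL(y_n)$. As $y_n\notin K$, we may normalize so that $d_K(y_n)=1$. By (9), $\sup_nq(y_n)\le c_q$ for every $q\in P$, and $L(y_n)\le c_p/n\to0$. This contradicts (R), and the claim follows. By (4), $T_M\subseteq C$. □

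**Example 3** Let $Y$ be the Hilbert sum of Euclidean spaces $Y_i$, $i\ge1$. Let $K$ consist of the vectors whose components belong to given closed convex pointed cones $K_i\ne\{0\}$, for instance cones of positive semidefinite matrices. Let $P$ be the set of finitely supported elements of $K^*\cap B_{Y^*}$. Then (S) holds by separability. Also $L=d_K$, since $P$ is dense in $K^*\cap B_{Y^*}$, so (R) holds.

Let $p\in P$ be supported on the first $n$ components, and let $Q\subseteq K^{*s}$ be weak\* compact. By compactness, there is $\varepsilon>0$ with $f(u)\ge\varepsilon\|u\|$ for all $f\in Q$, $u\in K_i$ and $i\le n$. For $k=(k_i)\in K$ we get $f(k)\ge\varepsilon\sum_{i\le n}\|k_i\|\ge\varepsilon p(k)$. Hence (D) holds. So $P$ has the E-equivalence property, although $K$ has no compact base.

Now let $Y$ be a Banach lattice with positive cone $K$, so that $d_K(y)=\|y^-\|$. An *atom* is a vector $e\in K\setminus\{0\}$ such that $0\le x\le e$ implies $x\in\mathbb Re$. Let $\mathcal E$ be the set of atoms of norm one. We use the following standard facts (see [16, §26] and [1, Chapter 1]).

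- Distinct elements of $\mathcal E$ are disjoint. Each $e\in\mathcal E$ spans a projection band, with projection $y\mapsto e^*(y)e$. The *coordinate functional* $e^*$ is a lattice homomorphism. For finite $F\subseteq\mathcal E$, the band projection $\Pi_Fy=\sum_{e\in F}e^*(y)e$ satisfies $0\le\Pi_Fk\le k$ for $k\in K$.
- An Archimedean vector lattice with no infinite disjoint family of nonzero vectors is spanned by finitely many disjoint atoms.
- For $h\in K^*$ and an ideal $J$, the formula $h_J(x)=\sup\{h(u):u\in J,\ 0\le u\le x\}$, $x\in K$, defines a linear functional with $0\le h_J\le h$. It equals $h$ on $J$ and vanishes on the disjoint complement $J^d$.

In this setting (S) need not be assumed, and (D) takes an explicit form.

**Theorem 5** Let $Y$ be a Banach lattice, let $K$ be its positive cone, and let $P$ be a bounded family describing $K$. Then $P$ has the E-equivalence property if and only if the following three conditions hold:

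(a) every $p\in P$ is a finite linear combination of coordinate functionals;

(b) $\mathcal E$ is at most countable;

(c) $P$ satisfies (R).

*Proof* We first check that (a) and (b) imply (S) and (D). For each $e\in\mathcal E$, choose $p_e\in P$ with $p_e(e)>0$. If $k\in K\setminus\{0\}$, then (a) gives $e\in\mathcal E$ with $e^*(k)>0$, and so $p_e(k)\ge e^*(k)p_e(e)>0$. Together with (b), this proves (S).

Next, let $p=\sum_{e\in F}p(e)e^*\in P$, and let $Q\subseteq K^{*s}$ be weak\* compact. There is $\varepsilon>0$ with $f(e)\ge\varepsilon p(e)$ for all $f\in Q$ and $e\in F$. Then $f(k)\ge f(\Pi_Fk)\ge\varepsilon p(k)$ for $k\in K$, which proves (D).

By Theorem 4, it only remains to show that the E-equivalence property implies (a) and (b). Assume this property and fix $h\in K^{*s}$.

*Step 1: for every disjoint sequence $(u_n)$ in $K$, there is $f\in K^{*s}$ with $f(u_n)\le2^{-n}$ for all $n$.* Let $J_n$ be the ideal generated by $u_n$, and put $h_n=h_{J_n}$. A finite sum of disjoint elements of an order interval $[0,x]$ belongs to $[0,x]$. Hence $\sum_nh_n\le h$ on $K$. Choose $\theta_n\in(0,1)$ with $\theta_nh(u_n)\le2^{-n}$, and define, pointwise,

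$$f=\Big(h-\sum_nh_n\Big)+\sum_n\theta_nh_n.$$

Then $0\le f\le h$, so $f$ is continuous, and $f(u_n)=\theta_nh(u_n)$. If $x\in K$ and $f(x)=0$, then $h_n(x)=0$ for all $n$, and hence $h(x)=0$. Thus $f\in K^{*s}$.

*Step 2: (a) holds.* Fix $p\in P$. By Proposition 4(i),

$$\text{for every }f\in K^{*s}\text{ there is }c>0\text{ such that }p\le cf\text{ on }K. \tag{10}$$

By Step 1, there is no infinite disjoint sequence $(u_n)$ in $K$ with $p(u_n)=1$ for all $n$. Consider the ideal $N=\{x:p(|x|)=0\}$. Since $p$ is strictly positive on $N^d$, this ideal contains no infinite disjoint family of nonzero vectors. So $N^d$ is spanned by a finite, possibly empty, set $F\subseteq\mathcal E$.

Let $J=N+N^d$. Each $x\in K\setminus\{0\}$ either belongs to $N^d$ or satisfies $x\wedge|v|\ne0$ for some $v\in N$. Hence $h_J\in K^{*s}$, and (10) gives $c$ with $p\le ch_J$ on $K$.

Take $x\in K$ and put $x'=x-\Pi_Fx\in K$. Since $x'$ is disjoint from $N^d$, every $u\in J$ with $0\le u\le x'$ belongs to $N$. For such $u$,

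$$0\le p(x')=p(x'-u)\le c\big(h_J(x')-h(u)\big).$$

The infimum of the right-hand side over these $u$ is zero. Thus $p(x)=p(\Pi_Fx)$, and so $p=\sum_{e\in F}p(e)e^*$.

*Step 3: (b) holds.* Suppose that $\mathcal E$ is uncountable. Fix $e_0\in\mathcal E$ and let

$$W=\Big\{\sum_{e\in F}e-e_0:\ F\subseteq\mathcal E\setminus\{e_0\}\text{ finite}\Big\}.$$

Then $d_K=1$ on $W$, and by (a) each $p\in P$ is bounded on $W$.

Moreover, $\inf_WL>0$. Indeed, suppose that $y_n\in W$ and $L(y_n)\to0$. Only countably many atoms occur in these vectors, so Step 1 gives $f\in K^{*s}$ with $f(y_n)\le1$ for all $n$. This contradicts Proposition 4(ii).

We can therefore choose $M$ with $p(y)<M(p)L(y)$ for all $p\in P$ and $y\in W$. By (4), $W\cap T_M=\emptyset$. By (GH), some dilating cone $C$ is disjoint from $W$.

Each $e\in\mathcal E\setminus\{e_0\}$ is an interior point of $C$, so $e-e_0/n\in C$ for some positive integer $n$. Since $\mathcal E$ is uncountable, one value of $n$ works for infinitely many $e$. The sum of $n$ of the corresponding vectors $e-e_0/n$ lies in $W\cap C$, a contradiction. □

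**Corollary 2** The positive cone of a Banach lattice $Y$ can be described by a bounded family with the E-equivalence property if and only if $\mathcal E$ is at most countable and there is $c>0$ such that

$$\|y\|\le c\,\sup\{\|\Pi_Fy\|:F\subseteq\mathcal E\text{ finite}\}\qquad\text{for all }y\in Y. \tag{11}$$

In that case, one may take for $P$ the finite linear combinations of coordinate functionals that lie in $K^*\cap B_{Y^*}$.

*Proof* Let $P$ be a bounded family describing $K$ with the E-equivalence property. By Theorem 5, $\mathcal E$ is at most countable. If (11) fails, there are unit vectors $y_n$ with $\|\Pi_Fy_n\|\le1/n$ for all finite $F$. By Theorem 5(a), $|p(y_n)|\le\|p\|/n$ for all $p\in P$. Applying (R) to $(y_n)$ and $(-y_n)$, we get $\|y_n^-\|\to0$ and $\|y_n^+\|\to0$, which is impossible.

Conversely, let $P$ be the family in the statement. Given $y\in Y$ and a finite $F\subseteq\mathcal E$, put $F'=\{e\in F:e^*(y)<0\}$, so that $\Pi_F(y^-)=-\Pi_{F'}y$. Choose $g\in K^*\cap B_{Y^*}$ with $g(\Pi_F(y^-))=\|\Pi_F(y^-)\|$. Then $g\circ\Pi_{F'}\in P$, and so $L(y)\ge\|\Pi_F(y^-)\|$. By (11), $d_K\le cL$. Hence $P$ describes $K$ and satisfies (R), and Theorem 5 applies. □

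**Example 4**

(a) In $c_0$ and $\ell^\infty$, the family of coordinate functionals satisfies $L=d_K$, so it has the E-equivalence property.

(b) In $\ell^r$, $1\le r<\infty$, the family given in Corollary 2 has the E-equivalence property. The coordinate functionals alone do not, since $y_n=-n^{-1/r}(e_1+\dots+e_n)$ violates (R).

(c) The lattices $L^r[0,1]$, $1\le r\le\infty$, and $C[0,1]$ have no atoms. So no bounded description of their positive cones has the E-equivalence property.

## 6 Scalarization for proper minimality in Banach spaces

The cones (5) and (8) lead to a scalar test for proper minimality. It extends [12, Theorem 7], and its form is that of the modified Tchebycheff functions used in vector optimization by Kaliszewski [14] and Engau [3].

**Theorem 6** Let $P$ be bounded and satisfy (S), (D) and (R), and let $\hat A\in\mathcal A$. Then $\hat A$ is H-PS minimal if and only if there is a summable sequence $(\lambda_j)$ of positive numbers such that, for each $B\in\mathcal A\setminus\{\hat A\}$, some $a\in\hat A\setminus B$ satisfies

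$$\inf_{b\in B}\ \sup_{p\in P}\Big\{p(b-a)+\sum_j\lambda_jp_j(b-a)\Big\}\ge0. \tag{12}$$

If instead $P$ is bounded and satisfies (Cpt), the same characterization holds with the series replaced by $\rho\sum_{j=1}^mp_j(b-a)$ for some $\rho>0$. Here $p_1,\dots,p_m$ are any fixed elements of $P$ whose sum lies in $K^{*s}$.

*Proof* By the proof of Theorem 4, every dilating cone contains some $T_M$, and hence some dilating cone $K_\lambda$. Therefore $\hat A$ is H-PS minimal if and only if there is $\lambda$ such that $\hat A\nsubseteq B+K_\lambda$ for all $B\in\mathcal A\setminus\{\hat A\}$. By (8), $a\notin B+K_\lambda$ means that $a\notin B$ and

$$G(b-a)+f_\lambda(b-a)\ge0\qquad\text{for all }b\in B.$$

For $z\in Y$, the numbers $G(z)$ and $\sup_{p\in P}p(z)$ differ only when the latter is negative. In that case $z\in-K\setminus\{0\}$, and both $G(z)+f_\lambda(z)$ and $\sup_{p\in P}p(z)+f_\lambda(z)$ are negative. So the displayed condition is equivalent to (12).

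The last assertion follows in the same way from the proof of Theorem 1, with the cones (5) in place of (8). □

## 7 Conclusions

We have determined exactly when the equivalence between Henig and Geoffrion proper minimality of [12] holds for all collections of sets in a Banach space. Apart from the trivial cases excluded in Sect. 2, it holds if and only if the criteria are bounded and satisfy (Cpt). Polyhedrality plays no role, and the cones that admit such criteria are those with a compact base.

With criterion-dependent bounds, the equivalence reaches cones without a compact base, including the positive cones of the classical sequence spaces. Our characterization of this case assumes that the family of criteria is bounded and, outside Banach lattices, that (S) holds. Theorem 5 shows that, for bounded families in a Banach lattice, the equivalence itself forces (S). We do not know whether this is true for every cone in a nonseparable Banach space.

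## References

1. Aliprantis, C.D., Burkinshaw, O.: Positive Operators. Springer, Dordrecht (2006)
2. Borwein, J.M., Zhuang, D.: Super efficiency in vector optimization. Trans. Am. Math. Soc. **338**, 105–122 (1993)
3. Engau, A.: Definition and characterization of Geoffrion proper efficiency for real vector optimization with infinitely many criteria. J. Optim. Theory Appl. **165**, 439–457 (2015)
4. Engau, A.: Proper efficiency and tradeoffs in multiple criteria and stochastic optimization. Math. Oper. Res. **42**, 119–134 (2017)
5. García-Castaño, F., Melguizo-Padial, M.Á., Parzanese, G.: Sublinear scalarizations for proper and approximate proper efficient points in nonconvex vector optimization. arXiv:2401.07352
6. Geoffrion, A.M.: Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl. **22**, 618–630 (1968)
7. Ginchev, I., Guerraggio, A., Rocca, M.: Geoffrion type characterization of higher-order properly efficient points in vector optimization. J. Math. Anal. Appl. **328**, 780–788 (2007)
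8. Guerraggio, A., Molho, E., Zaffaroni, A.: On the notion of proper efficiency in vector optimization. J. Optim. Theory Appl. **82**, 1–21 (1994)
9. Hartley, R.: On cone-efficiency, cone-convexity and cone-compactness. SIAM J. Appl. Math. **34**, 211–222 (1978)
10. Henig, M.I.: Proper efficiency with respect to cones. J. Optim. Theory Appl. **36**, 387–407 (1982)
11. Huerga, L., Jiménez, B., Novo, V.: New notions of proper efficiency in set optimization with the set criterion. J. Optim. Theory Appl. (2022). https://doi.org/10.1007/s10957-022-02088-x
12. Huerga, L., Miglierina, E., Molho, E., Novo, V.: On proper minimality in set optimization. Optim. Lett. **18**, 513–528 (2024)
13. James, R.C.: Weakly compact sets. Trans. Am. Math. Soc. **113**, 129–140 (1964)
14. Kaliszewski, I.: Quantitative Pareto Analysis by Cone Separation Technique. Kluwer, Boston (1994)
15. Kuroiwa, D.: On set-valued optimization. Nonlinear Anal. **47**, 1395–1400 (2001)
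16. Luxemburg, W.A.J., Zaanen, A.C.: Riesz Spaces, vol. I. North-Holland, Amsterdam (1971)
17. Megginson, R.E.: An Introduction to Banach Space Theory. Springer, New York (1998)
18. Weidner, P.: Proper efficiency and cone efficiency. arXiv:1705.11124 (2017)
19. Winkler, K.: Geoffrion proper efficiency in an infinite dimensional space. Optimization **53**, 355–368 (2004)
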